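\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[left=2.5cm,right=2.5cm,top=2.25cm,bottom=2.25cm]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\title{On perfect nearest neighbor classification of high-dimensional data under arbitrary dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several modified nearest neighbor classifiers are known to be perfect in high-dimension, low-sample size (HDLSS) situations, provided that the variables are weakly dependent. In this article, we remove this restriction by forcing all observations to serve as neighbors equally often. With a fixed sample size, the resulting classifier is perfect under the conditions of Ghosh, Ghoshal, Banerjee and Ghosh (2024), and also for mixtures on which their classifier fails. For arbitrary class distributions, we bound its misclassification rate by a margin risk plus a remainder that does not involve the dimension. We also prove a converse. If the order of the variables is unknown and a vanishing perturbation of the data is allowed, no classifier can beat the limiting margin risk. This gives a necessary and sufficient condition for perfect classification, in the limit where first the dimension and then the sample size grows, with no assumption on moments or dependence.
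\end{abstract}

\section{Introduction}

The nearest neighbor classifier \citep{cover} gives a test case the label of the closest training observation. When the dimension $d$ is fixed and the training sample size $n$ grows, its $k$-neighbor version can attain the Bayes risk for every distribution \citep{stone}. The picture changes when $d$ is much larger than $n$. A few observations become hubs that are close to almost all others \citep{hubs}, and a class with a small scale can attract every test case \citep{hall}.

\citet{ghosh} proposed several remedies. Their MDist1 classifier replaces an observation by its minimum $\ell_1$ distances from the $J$ classes and applies the nearest neighbor rule to these $J$ features. For independent $\X\sim F_a$ and $\X'\sim F_b$, where $F_a$ and $F_b$ are any two class distributions (possibly the same), they made the following assumptions.
\begin{enumerate}
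\item[(A1$^\circ$)] $E(X_q^2)$ is bounded uniformly in $q$ and $d$.
\item[(A2$^\circ$)] $\sum_{q\ne r}|\mathrm{Corr}(|X_q-X_q'|,|X_r-X_r'|)|=o(d^2)$.
\item[(A3$^\circ$)] $m_{ab}=E\|\X-\X'\|_1/d$ has a limit as $d\to\infty$.
\end{enumerate}
Let $\bar e_{ab}=2m_{ab}-m_{aa}-m_{bb}$ be the average coordinate-wise energy distance. Their Theorem 3 states that if $\lim_d\bar e_{ab}>0$ for all $a\neq b$, and each class has at least two training observations, the misclassification rate of MDist1 tends to $0$ as $d\to\infty$. Their Theorems 1(c) and 2 are Euclidean counterparts for location and scale differences. Assumption (A2$^\circ$) typically fails for mixtures, multivariate $t$ distributions and factor models. They studied the first two situations numerically, but stated no theorem for them.

Other nearest neighbor methods for HDLSS data use the vector of all inter-point distances \citep{dutta}, or the mean absolute difference of distances \citep[MADD;][]{pal,scalable}. The closest earlier result is Theorem 2.4 of \citet{roy} on the generalized MADD (NN-gMADD) classifier. It needs no limits, and no moments if a bounded distance is used. It also covers finite mixtures of separated sub-classes, once these are treated as classes. \citet{ray} obtained moment-free results using a data-adaptive energy distance. However, both of these papers retain a version of (A2$^\circ$). Strong dependence has been studied for other classifiers under spiked covariance models \citep{aoshima,nakayama}. The following examples show that the limitations lie in the nearest neighbor classifiers themselves, and not only in their analysis.

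\head{Example 1:} {\it Let $d$ be even. Let $\Lambda_1$ be diagonal with $d/2$ entries $1/2$ followed by $d/2$ entries $2$, and let $\Lambda_2$ have the reverse order. The two classes have equal priors. Class $c$ is $N(\mathbf 0_d,\Lambda_c)$ with probability $0.99$, and the single point $(-1)^c\mathbf 1_d/4$ with probability $0.01$.}

\head{Example 2:} {\it Let $m=\lceil\sqrt n\rceil$, and let $d$ be a multiple of $2m$. The first $d/2$ variables equal a common random sign $S$. With probability $1-1/m$, the observation is regular: the other variables form $m$ equal blocks, each filled with an independent random sign, and the label is $S$. Otherwise it is central: the other variables are $0$, and the label is $-S$.}
\medskip

In Example 1, suppose that both atoms occur in the training sample, and take a test case $\Z$ from either normal distribution. After division by $d$, its $\ell_1$ distance from each atom is at most $3/(2\sqrt\pi)+1/4+o_P(1)$, and this constant is below $1.10$. Its distance from a normal training observation tends to $3/\sqrt{2\pi}$ or $\sqrt{5/\pi}$, both above $1.19$. So, with probability tending to $1$, its features are $\|\Z\pm\mathbf 1_d/4\|_1$. This pair has the same distribution under the two normal distributions. Hence the limiting misclassification rate of MDist1 is at least $0.495$, although the four sub-classes satisfy (A1$^\circ$)--(A3$^\circ$) and have positive energy distances. (Correlations with constants are read as $0$.)

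In Example 2, the Bayes risk is $0$, and the average of the first $d/2$ variables alone classifies all but a fraction $1/m$ of the population. But the central observations are hubs even for MADD. The misclassification rate of NN-gMADD based on the $\ell_1$ distance tends to $1$ as $n$ grows, however large $d$ is (see Appendix).

To handle such problems, we give each observation its own scale adjustment, in place of the class-wise adjustment of \citet{chan}. The adjustments are chosen so that all observations are used as neighbors equally often. This device is not new. \citet{huang} used degree-constrained matching for classification. \citet{landa} and \citet{li} showed that doubly stochastic scaling and optimal assignment, respectively, cancel the effect of heteroskedastic noise on Euclidean distances. Their guarantees concern the recovery of a signal from additive high-dimensional noise. Our contribution is a theory of classification by such balanced neighbors that holds for every distribution, together with a matching impossibility result.

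In Section 2, we define the classifier and obtain the conclusion of Theorem 3 of \citet{ghosh}, with the same fixed sample sizes, under weaker conditions. In Section 3, we drop all distributional assumptions and derive dimension-free bounds on the misclassification rate. Section 4 contains our main result (Theorem 5), which characterizes the problems that admit stable perfect classification and shows that our classifier achieves it on all of them. Section 5 has some closing comments. The proofs are collected in the Appendix.

\section{Balanced scale-adjusted nearest neighbor classifier}

To avoid moment conditions, we use the $\ell_1$ distance after the transformation $G(s)=1/(1+e^{-s})$:
$$D(\x,\y)=\frac1d\sum_{q=1}^d|G(x_q)-G(y_q)|\in[0,1].$$
Let $(\X_1,Y_1),\ldots,(\X_n,Y_n)$, $n\ge3$, be the training sample, with labels in $\{1,\ldots,J\}$. Write $\X_0=\Z$ for the test case, $Y_0$ for its unknown label, and $D_{ij}=D(\X_i,\X_j)$. The \emph{balanced nearest neighbor} (BNN) classifier has two steps.

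\begin{enumerate}
\item[]{\bf Step 1.} Find a permutation $\pi$ of $\{0,1,\ldots,n\}$ without fixed points that minimizes $\sum_iD_{i\pi(i)}$. Ties are broken by giving the observations to the solver in a uniformly random order. If $Y_i=Y_{\pi(i)}$ whenever both $i$ and $\pi(i)$ are non-zero, assign $\Z$ to class $Y_{\pi(0)}$ and stop.

\item[]{\bf Step 2.} Otherwise, put $t=\frac14\log n$, and find $u_0,\ldots,u_n>0$ such that the symmetric matrix
\begin{equation}\label{eq:W}
W_{ij}=u_iu_je^{-tD_{ij}}\quad(i\ne j),\qquad W_{ii}=0
\end{equation}
has all row sums equal to $1$. Select $j$ with probability $W_{0j}$, and assign $\Z$ to class $Y_j$.
\end{enumerate}

Step 1 is a linear assignment problem, solvable in $O(n^3)$ operations. The numbers $u_i$ exist, are unique, and are found by convex minimization (Lemma 3 in the Appendix). Each observation is used as a neighbor exactly once in Step 1, and once on average in Step 2. Note that $W_{0j}$ is proportional to $\exp\{-t(D_{0j}-t^{-1}\log u_j)\}$, so $t^{-1}\log u_j$ is the scale adjustment for $\X_j$. Thus the closest balanced neighbors are trusted when they make no mistake on the training sample, and a smoothed version is used otherwise.

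We first keep $n$ fixed. Suppose that the classes are mixtures of $K$ sub-classes $F_1,\ldots,F_K$ in all, each belonging to one class. We condition on the sub-class memberships of the $n+1$ independent observations. The setting of \citet{ghosh} is $K=J$. For independent $\X\sim F_a$ and $\X'\sim F_b$, put
$$\tau_{ab}=E\,D(\X,\X'),\qquad \En_{ab}=2\tau_{ab}-\tau_{aa}-\tau_{bb}.$$
These quantities depend on $d$ and need not converge. Being an average of energy distances, $\En_{ab}$ is non-negative. Consider the following assumptions.
\begin{enumerate}
\item[(B1)] $\Var\{D(\X,\X')\}\to0$ for all $a,b$.
\item[(B2)] $\liminf_d\En_{ab}>0$ whenever $F_a$ and $F_b$ belong to different classes.
\item[(B3)] $P\{|D(\X,\X')-\tau_{ab}|\ge\En/8\}\to0$ for all $a,b$, where $\En=\min_{a\ne b}\En_{ab}$.
\end{enumerate}

\begin{theorem}
Let $n$ be fixed, with at least two training observations in each sub-class. The misclassification rate of the BNN classifier tends to $0$ as $d\to\infty$ in each of the following cases.
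\begin{enumerate}
\item[(a)] The sub-classes satisfy (A1$^\circ$) and (A2$^\circ$), and $\liminf_d\bar e_{ab}>0$ for sub-classes of different classes.
\item[(b)] (B1) and (B2) hold.
\item[(c)] (B3) holds.
\end{enumerate}
\end{theorem}

Part (a) includes all problems covered by Theorem 3 of \citet{ghosh}, as well as Example 1. Part (b) needs no moments. Part (c) does not even need the distances to concentrate. For instance, (B3) holds if we start from their assumptions and add to the variables arbitrarily dependent noise bounded by a sufficiently small constant.

Step 1 may also be run with the distance $\|\x-\y\|/\sqrt d$. Under their Euclidean assumptions, it converges to $\tau_{ab}=(\sigma_a^2+\sigma_b^2+\nu_{ab}^2)^{1/2}$, where $\sigma_a^2$ is the limiting average variance and $\nu_{ab}^2$ is the limiting average squared difference of means. Here $\En_{ab}>0$ if $\nu_{ab}^2>0$ or $\sigma_a\ne\sigma_b$. So, the proof of part (b) also gives perfect classification under the conditions of their Theorems 1(c) and 2. The results below do not depend on which distance is used in Step 1.

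\section{Nearest neighbor classification under arbitrary dependence}

From now on, $(\X_i,Y_i)$, $0\le i\le n$, are i.i.d.\ from an arbitrary distribution $P$ on $\R^d\times\{1,\ldots,J\}$, which we call a \emph{problem}. We write $\Delta_n(\delta,P)$ for the misclassification probability of a (possibly randomized) classifier $\delta$.

Without weak dependence, a positive energy distance cannot ensure perfect classification, because all $d$ variables may be copies of one variable. So, we need another measure of separation. By a \emph{coordinate average}, we mean a function
$$T(\x)=\frac1d\sum_{q=1}^df_q\big(G(x_q)\big),\qquad\text{where }|f_q(s)-f_q(s')|\le|s-s'|\text{ for all }q,s,s'.$$
The distance $D(\cdot,\y)$ from a point and the mean distance from a sub-class are examples. Any finite list $T_1,\ldots,T_L$ of coordinate averages, with non-negative weights $p_l$ adding up to $1$, defines a \emph{feature distance}
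$$\rho(\x,\y)=\Big\{\sum_{l=1}^Lp_l\big(T_l(\x)-T_l(\y)\big)^2\Big\}^{1/2}.$$
This is a pseudo-metric, and $\rho\le D$. Borel sets $A_1,\ldots,A_J$ are called \emph{$\gamma$-separated} if, for some feature distance $\rho$, we have $\rho(\x,\y)\ge\gamma$ whenever $\x\in A_c$, $\y\in A_{c'}$ and $c\ne c'$. We define the \emph{margin risk} of $P$, and the \emph{limiting margin risk} of a sequence $\{P_d\}$ with $J$ fixed, by
$$R_\gamma(P)=\inf\big\{P(\X\notin A_Y):A_1,\ldots,A_J\text{ are $\gamma$-separated}\big\},\qquad R^*=\lim_{\gamma\downarrow0}\,\limsup_{d\to\infty}R_\gamma(P_d).$$
The limit exists because $R_\gamma$ is non-decreasing in $\gamma$. In words, $R_\gamma(P)$ is the fraction of the population that has to be discarded before coordinate averages keep the classes $\gamma$ apart. The number of features and the shapes of the sets are unrestricted. The classifier does not know the features, the sets or $\gamma$.

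\subsection{Classification based on a single balanced neighbor}

\begin{theorem}
For every $d$, every problem $P$, every $n\ge3$ and every $\gamma>0$,
$$\Delta_n(\mathrm{BNN},P)\le2R_\gamma(P)+3n^{-\gamma^2/8}+2/n.$$
\end{theorem}

In particular, if $R^*=0$, the misclassification rate tends to $0$ whenever $n$ grows with $d$, no matter how slowly. In Example 2, the feature $d^{-1}\sum_{q\le d/2}G(x_q)$ separates the regular observations of the two classes by $\{G(1)-G(-1)\}/2>0.2$. So, $R_{0.2}\le1/m$, and the misclassification rate of BNN tends to $0$, while that of NN-gMADD tends to $1$.

The reason behind Theorem 2 is a deterministic property of the matrix \eqref{eq:W}. Draw a pair $(i,j)$ with probability $W_{ij}/(n+1)$. The distance $D_{ij}$ need not be small. But for \emph{every} coordinate average $T$, the difference $T(\X_i)-T(\X_j)$ has sub-Gaussian tails with a variance parameter of order $1/\log n$ (Lemma 4). The proof uses the positive definiteness of the Gaussian kernel, which is also central to the study of symmetric entropic transport by \citet{feydy}.

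That arbitrary high-dimensional distributions have some dimension-free structure is familiar from regularity lemmas and measure decompositions \citep{lovasz,eldan}, and these motivated our approach. Dimension-free guarantees under margin conditions are also known for algorithms based on random projections or polynomial regression \citep{arriaga,chandra}. We do not use these results in the proofs.

\subsection{Classification based on a vote among balanced neighbors}

As in \citet{cover}, the factor $2$ in Theorem 2 is the price of relying on one label. It can be removed by relabeling the selected neighbor, an old idea in nearest neighbor classification \citep[see][]{dgl}. After $j$ is selected in Step 2, we assign $\Z$ to class $c$ with probability proportional to
$$\exp\Big(n^{1/4}\sum_{l=1}^nW_{jl}\,\I\{Y_l=c\}\Big).$$
We call this the vBNN classifier. Step 1 is unchanged, so Theorem 1 holds for vBNN as well.

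\begin{theorem}
For every $d$, every problem $P$, every $n\ge3$ and every $\gamma>0$,
$$\Delta_n(\mathrm{vBNN},P)\le R_\gamma(P)+3n^{-\gamma^2/32}+(3+\log J)\,n^{-1/4}.$$
\end{theorem}

The next result evaluates $R^*$ for mixtures, including those with uncountably many sub-classes.

\begin{theorem}
(a) If the classes are finite mixtures of sub-classes satisfying (B1) and (B2), then $R^*=0$.

(b) Let $(U,Y)$ have a distribution not depending on $d$, with $U$ taking values in a Polish space. Given $(U,Y)$, let $\X\sim F_U$, a distribution on $\R^d$. Suppose that for all $u,u'$ and independent $\X\sim F_u$, $\X'\sim F_{u'}$, the distance $D(\X,\X')$ converges in probability to $\tau(u,u')$. Suppose also that $\tau$ is continuous and $2\tau(u,u')>\tau(u,u)+\tau(u',u')$ for $u\ne u'$. Then $R^*$ equals the Bayes risk for predicting $Y$ from $U$, and $\Delta_n(\mathrm{vBNN},P_d)\to R^*$ as $\min(n,d)\to\infty$.
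\end{theorem}

Consider Example 6 of \citet{ghosh}, where $N(\mathbf 0_d,3\mathbf I_d)$ competes with the multivariate $t_3$ distribution. Both classes are mixtures of $F_u=N(\mathbf 0_d,u^2\mathbf I_d)$, $u>0$. Here $\tau(u,u')=E|G(u\zeta)-G(u'\zeta')|$ for independent standard normal $\zeta,\zeta'$, so the conditions in (b) hold. Since $U=\sqrt3$ in one class and $U$ has a density in the other, $R^*=0$. Hence the misclassification rates of BNN and vBNN tend to $0$ as $\min(n,d)\to\infty$.

\section{Results on the limits of perfect classification}

One may now ask whether another classifier can succeed when $R^*>0$. The question needs some care. For a single known problem, the Bayes rule is itself a classifier, and it can read a label hidden in a remote decimal place of one variable. So, we ask for a performance that survives a reordering of the variables and a vanishing perturbation of the data.

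We call $P'$ an \emph{$\eps$-modification} of $P$ if there are a fixed permutation $\sigma$ of the coordinates and a random triple $(\X,\X',Y)$ such that
$$(\X,Y)\sim P,\qquad(\X',Y)\sim P',\qquad D(\X',\sigma\X)\le\eps\ \text{ almost surely}.$$
A sequence $\{P_d'\}$ is a \emph{negligible modification} of $\{P_d\}$ if $P_d'$ is an $\eps_d$-modification of $P_d$ for some $\eps_d\to0$. Such a change moves every pairwise distance by at most $2\eps_d$, so it preserves (B1) and (B2). A classifier $\delta$, meaning a rule for each $n$ and $d$, is said to achieve \emph{stable perfect classification} for $\{P_d\}$ if
$$\lim_{n\to\infty}\limsup_{d\to\infty}\Delta_n(\delta,P_d')=0\quad\text{for every negligible modification }\{P_d'\}.$$

\begin{theorem}
Let $\{P_d\}$ be any sequence of $J$-class problems, with limiting margin risk $R^*$.
\begin{enumerate}
\item[(a)] For every negligible modification $\{P_d'\}$, including $\{P_d\}$ itself,
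$$\limsup_{\min(n,d)\to\infty}\Delta_n(\mathrm{vBNN},P_d')\le R^*,\qquad\limsup_{\min(n,d)\to\infty}\Delta_n(\mathrm{BNN},P_d')\le2R^*.$$
\item[(b)] For every classifier $\delta$, even one designed with full knowledge of $\{P_d\}$, there is a negligible modification $\{P_d'\}$ such that $\limsup_{d\to\infty}\Delta_n(\delta,P_d')\ge R^*$ for every $n$.
\item[(c)] Stable perfect classification is possible if and only if $R^*=0$. In that case, both BNN and vBNN achieve it.
\end{enumerate}
\end{theorem}

So, $R^*$ plays the role of the Bayes risk in this regime, and vBNN attains it for every sequence of problems. Part (b) is not restricted to classifiers based on distances. The modifications used in its proof do not look at the labels. They round the variables to a fine grid, replace a vanishing fraction of them by noise, and shuffle their order.

Unlike Theorem 1, Theorem 5 lets $n$ grow. Our last result shows that this cannot be avoided, and that the sample size required by Theorem 2 is of the right order on the logarithmic scale.

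\begin{theorem}
Let $m=\lceil8\log(2n)\rceil$, $\gamma=1/(8\sqrt m)$ and $d\ge m$. For every classifier $\delta$, there is a two-class problem $P$ in dimension $d$ with $R_\gamma(P)=0$ and $\Delta_n(\delta,P)\ge1/4$.
\end{theorem}

Here $\gamma$ does not depend on $d$. Hence no classifier with a fixed sample size is perfect for all sequences with $R^*=0$. Moreover, over the problems with $R_\gamma=0$, the worst-case misclassification rate of BNN tends to $0$ when $\gamma^2\log n\to\infty$, whereas no classifier has this property when $\gamma^2\log n$ stays below a small constant.

\section{Concluding remarks}

We have shown that balancing the use of observations as neighbors removes the need for weak dependence in high-dimensional nearest neighbor classification. With a fixed sample size, our classifiers are perfect under the conditions of \citet{ghosh}, for mixtures of such distributions, and for some distributions without distance concentration. When the sample size also grows, at any rate, the single condition $R^*=0$ is sufficient, and it is necessary for stable perfect classification.

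The converse does not apply when additional structure is available. For example, if the variables form known groups, the block methods of \citet{roy} can separate classes that have identical one-dimensional marginals. It also does not cover signals that vanish with $d$ and are recovered using a rapidly growing sample. We have not optimized the constants in the exponents, and our bounds are weak for small margins. This study is theoretical, and a numerical comparison, including a data-driven choice of $t$, remains to be done.

\appendix
\section*{\hfill Appendix \hfill}

\head{Lemma 1:} (A1$^\circ$) and (A2$^\circ$) imply (B1). Under (A1$^\circ$), $\liminf\bar e_{ab}>0$ implies $\liminf\En_{ab}>0$.

\head{Proof:} Consider the Hilbert space with inner product $\langle f,g\rangle=d^{-1}\sum_q\int_\R f(q,s)g(q,s)\,ds$. The map $\Psi(\x)(q,s)=\I\{s<x_q\}-\I\{s<0\}$ satisfies $\|\Psi(\x)-\Psi(\y)\|^2=\|\x-\y\|_1/d$. Let $\X,\X'\sim F_a$ be independent. Let $\xi,\xi'$ be the centered versions of $\Psi(\X),\Psi(\X')$, and let $\Sigma_a$ be their covariance operator. The three terms on the right of
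$$\|\X-\X'\|_1/d=\|\xi\|^2+\|\xi'\|^2-2\langle\xi,\xi'\rangle$$
are square integrable by (A1$^\circ$), and they are uncorrelated. Hence
$$4\|\Sigma_a\|_{\rm op}^2\le4\,\mathrm{trace}(\Sigma_a^2)=4E\langle\xi,\xi'\rangle^2\le\Var(\|\X-\X'\|_1/d),$$
which tends to $0$ by (A1$^\circ$) and (A2$^\circ$).

For fixed $\y$, we have $D(\x,\y)=D(\mathbf 0_d,\y)+\langle v,\Psi(\x)\rangle$ with $v(q,s)=\mathrm{sign}(s-y_q)G'(s)$, and $\|v\|\le1$. So, for independent $\X\sim F_a$ and $\X'\sim F_b$, the Efron--Stein inequality gives $\Var\{D(\X,\X')\}\le\|\Sigma_a\|_{\rm op}+\|\Sigma_b\|_{\rm op}\to0$.

Next, the energy distance between two univariate distributions with finite means is twice the integrated squared difference of their distribution functions \citep{bf}. Let $H_q$ be this difference for the $q$-th marginals of $F_a$ and $F_b$. Then
$$\bar e_{ab}=\frac2d\sum_q\int H_q^2(s)\,ds,\qquad\En_{ab}=\frac2d\sum_q\int H_q^2(s)G'(s)\,ds.$$
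If $M$ bounds the second moments, then $|H_q(s)|\le M/s^2$. Therefore $\En_{ab}\ge G'(r)\{\bar e_{ab}-4M^2/(3r^3)\}$ for every $r>0$. A large fixed $r$ gives the result. \hfill$\Box$

\head{Proof of Theorem 1:} By Lemma 1, (a) follows from (b). Let $a(i)$ be the sub-class of $\X_i$. For any permutation $\pi$, with or without fixed points,
\begin{equation}\label{eq:cost}
\tau(\pi):=\sum_i\tau_{a(i)a(\pi(i))}=\sum_i\tau_{a(i)a(i)}+\frac12\sum_i\En_{a(i)a(\pi(i))}.
\end{equation}
It is enough to show that, with probability tending to $1$, no minimizer in Step 1 links two different classes. In that event, Step 1 stops with the correct label.

(b) Each sub-class has at least two members, so some permutation $\pi_0$ without fixed points preserves all sub-classes. By \eqref{eq:cost} and (B2), there is an $\eta>0$ such that, for large $d$, every $\pi$ linking two classes has $\tau(\pi)\ge\tau(\pi_0)+\eta$. By (B1), $\sum_iD_{i\pi(i)}-\tau(\pi)\to0$ in probability for each of the finitely many $\pi$ without fixed points. This proves (b).

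(c) With probability tending to $1$, we have $|D_{ij}-\tau_{a(i)a(j)}|<\En/8$ for all $i\ne j$. On this event, suppose that a minimizer $\pi$ links two sub-classes. Each sub-class has as many links $i\to\pi(i)$ leaving it as entering it. So, there are distinct sub-classes $b_1,\ldots,b_k$, $k\ge2$, and indices $i_r$ with $a(i_r)=b_r$ and $a(\pi(i_r))=b_{r+1}$, where $r$ is read modulo $k$. Define $\pi'(i_r)=\pi(i_{r-1})$, and $\pi'=\pi$ elsewhere. By \eqref{eq:cost}, $\tau(\pi')\le\tau(\pi)-k\En/2$.

If $\pi'(i_r)=i_r$, exchange the images of $i_r$ and another member of $b_r$. This removes the fixed point, creates no new one, and does not change $\tau$. Doing this for every such $r$, we get a permutation $\pi''$ without fixed points that differs from $\pi$ at no more than $2k$ indices. Hence
$$\sum_iD_{i\pi''(i)}-\sum_iD_{i\pi(i)}<-k\En/2+4k\,\En/8=0,$$
which is a contradiction. \hfill$\Box$

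\head{Lemma 2:} Under i.i.d.\ sampling, the probability that Step 1 stops with a wrong label is at most $2/(n+1)$.

\head{Proof:} Call $i\in\{0,\ldots,n\}$ bad if $Y_i\ne Y_{\pi(i)}$, while every pair $(l,\pi(l))$ not containing $i$ has equal labels. If $i$ is bad, any other bad index must belong to the pair $(i,\pi(i))$. So, at most two indices are bad. By exchangeability, $0$ is bad with probability at most $2/(n+1)$. \hfill$\Box$

\head{Lemma 3:} For any $\X_0,\ldots,\X_n$ with $n\ge3$, the numbers $u_i$ in \eqref{eq:W} exist and are unique. Moreover, $u_i^2\le\theta$ and $W_{ij}\le\theta$, where $\theta=\sqrt n/(n-1)\le\min(1,2/\sqrt n)$.

\head{Proof:} Put $s_i=\log u_i$. The row sums equal $1$ exactly at the stationary points of
$$\sum_{i<j}\big\{e^{s_i+s_j-tD_{ij}}-(s_i+s_j)/n\big\}.$$
Each summand is a strictly convex function of $s_i+s_j$ that tends to $+\infty$ in both directions. The linear map $(s_i)\mapsto(s_i+s_j)_{i<j}$ is injective. So, there is exactly one stationary point \citep[see also][]{landa}.

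Let $S_i=\sum_{j\ne i}u_j$. The entries of $W$ outside the $i$-th row and column add up to $n-1$, so $S_i^2\ge n-1$. Since $D\le1$, the $i$-th row gives $1\ge u_iS_ie^{-t}$. Hence $u_i^2\le e^{2t}/(n-1)=\theta$, and $W_{ij}\le u_iu_j\le\theta$. \hfill$\Box$

\head{Lemma 4:} For any $\X_0,\ldots,\X_n$ with $n\ge3$, any feature distance $\rho$ and any $\gamma>0$,
$$\frac1{n+1}\sum_{i,j}W_{ij}\,\I\{\rho(\X_i,\X_j)\ge\gamma\}\le3n^{-\gamma^2/8}.$$

\head{Proof:} Use the inner product $\langle f,g\rangle=d^{-1}\sum_q\int_0^1f(q,s)g(q,s)\,ds$. Put $\Phi_i(q,s)=\I\{s<G(X_{iq})\}$ and $h_{ij}=\Phi_i-\Phi_j$, so that $\|h_{ij}\|^2=D_{ij}$. For a coordinate average $T$, we have $T(\X_i)-T(\X_j)=\langle v,h_{ij}\rangle$, where $v(q,s)=f_q'(s)$ and $\|v\|\le1$.

The kernel $e^{-t\|f-g\|^2}$ is positive semi-definite on every Euclidean space, and hence on every finite subset of a Hilbert space. Fix an element $h$. Evaluate the quadratic form of this kernel with coefficients $u_i$ at the points $\Phi_i-h$ and coefficients $-u_i$ at the points $\Phi_i$. Its non-negativity gives
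$$\sum_{i,j}u_iu_je^{-t\|h_{ij}-h\|^2}\le\sum_{i,j}u_iu_je^{-t\|h_{ij}\|^2}=(n+1)+\sum_iu_i^2\le2(n+1),$$
where the sums include $i=j$, and the last step uses Lemma 3. For $\lambda\in\R$, take $h=\lambda v/(2t)$. Then
$$-t\|h_{ij}\|^2+\lambda\langle v,h_{ij}\rangle=-t\|h_{ij}-h\|^2+\lambda^2\|v\|^2/(4t),$$
and therefore
$$\frac1{n+1}\sum_{i,j}W_{ij}\,e^{\lambda\{T(\X_i)-T(\X_j)\}}\le2e^{\lambda^2/(4t)}.$$
Put $\lambda=\sqrt t\,\zeta$, and average over $\zeta\sim N(0,1)$. Since $Ee^{\zeta^2/4}=\sqrt2$, we get
$$\frac1{n+1}\sum_{i,j}W_{ij}\,e^{t\{T(\X_i)-T(\X_j)\}^2/2}\le2\sqrt2<3.$$
Now $\rho^2(\X_i,\X_j)$ is a convex combination of such squares. By Jensen's inequality, the same bound holds with $t\rho^2(\X_i,\X_j)/2$ in the exponent. Markov's inequality and $e^{-t\gamma^2/2}=n^{-\gamma^2/8}$ complete the proof. \hfill$\Box$

\head{Proof of Theorem 2:} Imagine that Step 2 is always carried out. By Lemma 2, it is enough to bound its error probability by $2R_\gamma(P)+3n^{-\gamma^2/8}$. By uniqueness, reordering the observations reorders the rows and columns of $W$ in the same way. So, by exchangeability, this error probability is
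$$E\sum_jW_{0j}\I\{Y_0\ne Y_j\}=\frac1{n+1}E\sum_{i,j}W_{ij}\I\{Y_i\ne Y_j\}.$$
If $A_1,\ldots,A_J$ are $\gamma$-separated by $\rho$, then
$$\I\{Y_i\ne Y_j\}\le\I\{\X_i\notin A_{Y_i}\}+\I\{\X_j\notin A_{Y_j}\}+\I\{\rho(\X_i,\X_j)\ge\gamma\}.$$
All rows and columns of $W$ add up to $1$, so each of the first two terms contributes $P(\X\notin A_Y)$. Lemma 4 bounds the third. Taking the infimum over the sets gives the result. \hfill$\Box$

\head{Proof of Theorem 3:} Again, imagine that Step 2 is always carried out. Put $\beta=n^{1/4}$ and $V_j(c)=\sum_{l=0}^nW_{jl}\I\{Y_l=c\}$. Let $r_j$ be the probability vector with $r_j(c)$ proportional to $e^{\beta V_j(c)}$. Define $r_j^{(i)}$ in the same way, but with the term $l=i$ left out of $V_j$. By exchangeability, Step 2 of vBNN is correct with probability
$$p=\frac1{n+1}E\sum_{i,j}W_{ij}\,r_j^{(i)}(Y_i).$$
Leaving out $i$ multiplies the numerator of $r_j(Y_i)$ by $e^{-\beta W_{ij}}$, and does not increase the denominator. So, $r_j^{(i)}(Y_i)\ge r_j(Y_i)-\beta\theta$ by Lemma 3. Since the entropy of $r_j$ is at most $\log J$,
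$$\sum_iW_{ij}r_j(Y_i)=\sum_cV_j(c)r_j(c)=\frac1\beta\Big\{\log\sum_ce^{\beta V_j(c)}+\sum_cr_j(c)\log r_j(c)\Big\}\ge\max_cV_j(c)-\frac{\log J}\beta.$$
Let $A_1,\ldots,A_J$ be $\gamma$-separated by $\rho$. By the triangle inequality, all indices $i$ with $\X_i\in A_{Y_i}$ and $\rho(\X_i,\X_j)<\gamma/2$ have the same label. Hence
$$\max_cV_j(c)\ge1-\sum_iW_{ij}\I\{\X_i\notin A_{Y_i}\}-\sum_iW_{ij}\I\{\rho(\X_i,\X_j)\ge\gamma/2\}.$$
Averaging over $j$ and using Lemma 4, we obtain
$$1-p\le P(\X\notin A_Y)+3n^{-\gamma^2/32}+\beta\theta+(\log J)/\beta.$$
Finally, $\beta\theta\le2n^{-1/4}$, and Step 1 adds at most $2/(n+1)\le n^{-1/4}$ to the error. \hfill$\Box$

\head{Proof of Theorem 4:} For any distribution $F$, the function $T_F(\x)=\int D(\x,\y)\,dF(\y)$ is a coordinate average. In this proof, $|\cdot|$ applied to a vector denotes the root mean square of its entries.

(a) Let $\mathbf T=(T_{F_1},\ldots,T_{F_K})$ and $\boldsymbol\tau_a=(\tau_{a1},\ldots,\tau_{aK})$. Since $(\tau_{ba}-\tau_{aa})+(\tau_{ab}-\tau_{bb})=\En_{ab}$, we have $|\boldsymbol\tau_a-\boldsymbol\tau_b|\ge\En_{ab}/(2\sqrt K)$. By (B2), there is a $\gamma>0$ such that this is at least $3\gamma$ for large $d$, whenever $a$ and $b$ belong to different classes. So, the sets
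$$A_c=\{\x:|\mathbf T(\x)-\boldsymbol\tau_a|\le\gamma\text{ for some sub-class $a$ of class $c$}\}$$
are $\gamma$-separated. By (B1), $|\mathbf T(\X)-\boldsymbol\tau_a|\to0$ in probability for $\X\sim F_a$. Hence $R_\gamma(P_d)\to0$.

(b) Let $R_U$ be the Bayes risk based on $U$. Since $\X$ and $Y$ are independent given $U$, every classifier has risk at least $R_U$. Separated sets are disjoint, so $R^*\ge R_U$ as well.

Fix $\eps>0$. By inner regularity, the Bayes regions for $U$ contain disjoint compact sets $C_1,\ldots,C_J$ with $P(U\notin C_Y)\le R_U+\eps$. If $u\ne u'$, then $\tau(u,v)\ne\tau(u',v)$ for $v=u$ or for $v=u'$. So, the open sets $\{(u,u'):\tau(u,v)\ne\tau(u',v)\}$, indexed by $v$, cover the compact set $\bigcup_{c\ne c'}C_c\times C_{c'}$. Take a finite subcover, given by $v_1,\ldots,v_L$, and put $\boldsymbol\tau_u=(\tau(u,v_l))_{l\le L}$. By continuity, $|\boldsymbol\tau_u-\boldsymbol\tau_{u'}|\ge3\gamma$ on this compact set for some $\gamma>0$.

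Let $\mathbf T=(T_{F_{v_l}})_{l\le L}$. The closed sets $A_c=\{\x:|\mathbf T(\x)-\boldsymbol\tau_u|\le\gamma\text{ for some }u\in C_c\}$ are $\gamma$-separated. Since $D$ is bounded, dominated convergence gives $E|\mathbf T(\X)-\boldsymbol\tau_U|\to0$. Therefore $\limsup_dR_\gamma(P_d)\le R_U+\eps$, and hence $R^*=R_U$. The convergence of the misclassification rate now follows from Theorem 3. \hfill$\Box$

\head{Lemma 5:} Let $n\ge1$ and $0<\eps\le1/2$. There is a $\gamma=\gamma(n,\eps)>0$ with the following property. For every $d\ge\gamma^{-2}$, every problem $P$ and every classifier $\delta$, some $\eps$-modification $P'$ of $P$ satisfies $\Delta_n(\delta,P')\ge R_\gamma(P)-\eps$.

\head{Proof:} We draw a modification at random, and show that the averaged decision of $\delta$ varies slowly with respect to a feature distance. Identify $\x$ with $(G(x_q))_{q\le d}\in(0,1)^d$. Put
$$k=\lceil2/\eps\rceil,\quad B=(k-1)^{n+1},\quad Q=\lceil B\log(4B/\eps)\rceil,\quad H=\Big\lfloor\frac{\eps d}{2Q}\Big\rfloor,\quad\gamma=\frac{\eps^2}{8QBk}.$$
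Let $\mathcal A=\{1/k,\ldots,(k-1)/k\}$. For $\alpha\in\mathcal A$, let $\phi_\alpha(x)=(1-k|\bar x-\alpha|)_+$, where $\bar x$ is the point of $[1/k,1-1/k]$ closest to $x$. These functions are $k$-Lipschitz, and they add up to $1$.

\emph{The modifications.} Given $w\in\{0,\ldots,H\}^Q$ and a permutation $\sigma$, transform each observation independently as follows.
\begin{enumerate}
\item[(i)] Independently for each $q\le d-QH$, replace $x_q$ by $\alpha$ with probability $\phi_\alpha(x_q)$.
\item[(ii)] Split the other coordinates into $Q$ blocks of length $H$. For the $l$-th block, draw one uniform symbol from $\mathcal A$. Write it in the first $w_l$ places of the block, and write $1/k$ in the remaining places.
\item[(iii)] Permute the coordinates by $\sigma$.
\end{enumerate}
Operation (i) moves a coordinate by at most $\eps/2$, and (ii) affects at most $\eps d/2$ coordinates. So, the resulting problem $P_{w,\sigma}$ is an $\eps$-modification of $P$.

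Now let $w$ and $\sigma$ be independent and uniformly distributed. Let $g_c(\z)$ be the probability that $\delta$ returns $c$ when the test case before transformation is $\z$, with all other randomness averaged out. Then
\begin{equation}\label{eq:avg}
E_{w,\sigma}\,\Delta_n(\delta,P_{w,\sigma})=E\{1-g_Y(\X)\},\qquad(\X,Y)\sim P.
\end{equation}

\emph{Reduction to counts.} The transformed observations form an $(n+1)\times d$ array. For $s=(s_0,\ldots,s_n)\in\mathcal A^{n+1}$, let $C(s)$ be the number of columns equal to $s$. Given these counts and the training labels, the array is uniformly distributed over all arrangements of its columns, whatever $\z$ is. The count of the column $o=(1/k,\ldots,1/k)$ is determined by the other counts. So, the total variation distance $\mathrm{TV}(g(\z),g(\z'))$ is at most that between the two joint distributions of the training labels and $(C(s))_{s\ne o}$.

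Let $M_\z(s)$ count the columns equal to $s$ among those produced by (i). Let $s^{(l)}$ be the column of symbols drawn for the $l$-th block. For $s\ne o$,
$$C(s)=M_\z(s)+\sum_{l:\,s^{(l)}=s}w_l.$$
Use the same training sample, training roundings and block symbols for $\z$ and $\z'$. Condition on these and on the roundings of $\z$ and $\z'$. The columns $s^{(l)}$ are i.i.d.\ uniform, so all $B$ possible columns occur among them, except with probability at most $Be^{-Q/B}\le\eps/4$. In that case, the sums in the last display are independent, and each contains an independent uniform variable on $\{0,\ldots,H\}$. Shifting such a variable by an integer $r$ changes its distribution by at most $|r|/(H+1)$ in total variation. Since $H+1\ge\eps d/(2Q)$, we get
\begin{equation}\label{eq:tv}
\mathrm{TV}(g(\z),g(\z'))\le\frac\eps4+\frac{2Q}{\eps d}\sum_sE|M_\z(s)-M_{\z'}(s)|.
\end{equation}

\emph{The feature distance.} Let $\widetilde X$ be the training array produced by (i). Given $\widetilde X$, the count $M_\z(s)$ is a sum of at most $d$ independent indicators. Its standard deviation is at most $\sqrt d/2$, and its mean is $kd\,T_{s,\widetilde X}(\z)$, where
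$$T_{s,\widetilde X}(\z)=\frac1d\sum_{q\le d-QH}\I\{\widetilde X_{iq}=s_i\text{ for }1\le i\le n\}\,\frac{\phi_{s_0}(z_q)}k$$
is a coordinate average. Since $\widetilde X$ takes finitely many values,
$$\rho^2(\z,\z')=\frac1B\sum_sE\big\{T_{s,\widetilde X}(\z)-T_{s,\widetilde X}(\z')\big\}^2$$
defines a non-random feature distance. By the Cauchy--Schwarz inequality, the sum in \eqref{eq:tv} is at most $B\{kd\,\rho(\z,\z')+\sqrt d\}$. Since $d^{-1/2}\le\gamma$,
\begin{equation}\label{eq:close}
\rho(\z,\z')<\gamma\quad\Longrightarrow\quad\mathrm{TV}(g(\z),g(\z'))\le\frac\eps4+\frac{2QB}\eps(k\gamma+\gamma)<\eps.
\end{equation}

\emph{The separated sets.} Put $\Gamma_0=0$ and $\Gamma_c=g_1+\cdots+g_c$. For $\omega\in[0,1]$, let
$$A_c(\omega)=\{\z:\Gamma_{c-1}(\z)+\eps/2\le\omega\le\Gamma_c(\z)-\eps/2\}.$$
If $\z\in A_c(\omega)$ and $\z'\in A_{c'}(\omega)$ with $c<c'$, then $\Gamma_c(\z)-\Gamma_c(\z')\ge\eps$. So, by \eqref{eq:close}, these sets are $\gamma$-separated for every $\omega$. When $\omega$ is uniform, $\z$ belongs to $A_c(\omega)$ with probability at least $g_c(\z)-\eps$. Averaging over $\omega$ gives $R_\gamma(P)\le E\{1-g_Y(\X)\}+\eps$. By \eqref{eq:avg}, some $P_{w,\sigma}$ has the required property. \hfill$\Box$

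\head{Proof of Theorem 5:} (a) Let $P'$ be an $\eps$-modification of $P$ with $2\eps<\gamma$, and let $A_1,\ldots,A_J$ be $\gamma$-separated. The permuted sets $\sigma A_c$ are also $\gamma$-separated. Since $\rho\le D$, their closed $\eps$-neighborhoods in the metric $D$ are $(\gamma-2\eps)$-separated. Hence $R_{\gamma-2\eps}(P')\le R_\gamma(P)$.

For a negligible modification, this gives $\limsup_dR_{\gamma/2}(P_d')\le\limsup_dR_\gamma(P_d)$. Apply Theorems 2 and 3 with margin $\gamma/2$, let $\min(n,d)\to\infty$, and then let $\gamma\downarrow0$.

(b) Take a sequence $n_1,n_2,\ldots$ in which every sample size occurs infinitely often. Put $\eps_r=1/(r+1)$, and let $\gamma_r=\gamma(n_r,\eps_r)$ be as in Lemma 5. Since $\limsup_dR_{\gamma_r}(P_d)\ge R^*$, we can choose $d_1<d_2<\cdots$ with $d_r\ge\gamma_r^{-2}$ and $R_{\gamma_r}(P_{d_r})\ge R^*-\eps_r$. Lemma 5 gives an $\eps_r$-modification $P'_{d_r}$ with $\Delta_{n_r}(\delta,P'_{d_r})\ge R^*-2\eps_r$. Put $P_d'=P_d$ for all other $d$. This negligible modification has the stated property for every $n$.

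(c) This is immediate from (a) and (b). \hfill$\Box$

\head{Proof of Theorem 6:} We combine the Gilbert--Varshamov construction with the usual random labeling argument \citep[see][]{dgl}. By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}\le1/(2n)$ of $\{1/4,3/4\}^m$. So, we can greedily choose $2n$ words whose pairwise Hamming distances exceed $m/4$. On the transformed scale, turn each word into a point by repeating each of its letters $\lfloor d/m\rfloor\ge d/(2m)$ times and setting the remaining coordinates to $1/2$.

For $\eta\in\{-1,1\}^m$, let $T_\eta(\x)=d^{-1}\sum_l\eta_l\sum_{q\in\text{block }l}G(x_q)$. Give these $2^m$ features equal weights. Any two of the points then satisfy
$$\rho^2\ge\frac1{(2m)^2}\cdot\frac14\cdot\frac m4=\gamma^2.$$
Let $\X$ be uniform on the $2n$ points. Every labeling of the points gives a problem with $R_\gamma=0$. Choose the labeling uniformly at random. The test case is absent from the training sample with probability $(1-1/(2n))^n\ge1/2$, and then $\delta$ errs with probability $1/2$. So, $\Delta_n\ge1/4$ for some labeling. \hfill$\Box$

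\head{Details for Example 2:} Write $h(\x,\y)=\|\x-\y\|_1/d\in[0,2]$. The NN-gMADD classifier selects the index $i$ that minimizes
$$\psi_i=\frac1{n-1}\sum_{1\le l\le n,\ l\ne i}|h(\X_0,\X_l)-h(\X_i,\X_l)|.$$
Let $\bar\psi_i=E(\psi_i\mid\X_0,\X_i)$. By Hoeffding's inequality and a union bound, $\max_i|\psi_i-\bar\psi_i|\le n^{-1/3}=o(m^{-1/2})$ with probability tending to $1$.

Let $S_i$ be the common sign of $\X_i$, and let $\xi_i\in\{-1,1\}^m\cup\{\mathbf 0_m\}$ be its vector of block values. Suppose that $\X_0$ is regular, which has probability tending to $1$. Central observations $\X_l$ contribute $O(1/m)$ to $\bar\psi_i$. For a regular $\X_l$,
$$h(\X_0,\X_l)-h(\X_i,\X_l)=\frac{(S_i-S_0)S_l}2+\frac{(\xi_i-\xi_0)^\top\xi_l}{2m}.$$
So, $\bar\psi_i\to1$ if $S_i\ne S_0$. For $S_i=S_0$, recall that a sum of $r$ independent random signs has mean absolute value $\{1+o(1)\}\sqrt{2r/\pi}$. If $\X_i$ is central, this gives $\bar\psi_i=\{1+o(1)\}(2\pi m)^{-1/2}$. By Hoeffding's inequality again, with probability tending to $1$, every regular $\xi_i$ differs from $\xi_0$ in $m/2+O(m^{3/4})$ places. Hence $\bar\psi_i=\{1+o(1)\}(\pi m)^{-1/2}$ uniformly over the regular $\X_i$ with $S_i=S_0$.

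Since $n/m\to\infty$, a central observation with $S_i=S_0$ is present with probability tending to $1$. So, with probability tending to $1$, such an observation is selected, and its label $-S_0$ is wrong. \hfill$\Box$

\end{document}
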